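# Can Any Federated Method Achieve Perfect Fitting? A Communication Perspective on Label Skew and Model Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated training can underfit heterogeneous data even when one model could fit every client. Existing explanations mostly concern particular update rules, or settings in which no such model exists. We study all protocols at once, on linearly separable data in $\mathbb R^d$ with inverse-polynomial margin and messages of $\tilde O(d)$ bits. We prove two results: 1) if two clients hold different labels, every protocol that outputs a linear classifier needs $\tilde\Omega(\sqrt d)$ rounds in the worst case to reach 20% training error, although a random split of the same data is fitted in one round; and 2) a protocol that outputs a wider, nonlinear model fits every such data set perfectly in $\tilde O(d^{1/3})$ rounds, under any split among a constant number of clients. Heterogeneity therefore creates a barrier that no optimizer removes, and enlarging the model provably lowers it. To our knowledge, the second result is the first protocol for this problem with subquadratic total communication, namely $\tilde O(d^{4/3})$ bits.

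## 1 Introduction

Federated optimization [1] trains one model on data sets $D_1,\dots,D_N$ held by different clients. For $n$ points $z\in\mathbb R^d$ with labels $y\in\{\pm1\}$, the training error of $h:\mathbb R^d\to\mathbb R$ is

$$
F(h)=\frac1n\sum_{i=1}^N\ \sum_{(z,y)\in D_i}\mathbf 1\{y\,h(z)\le 0\}. \tag{1}
$$

We call $h$ a *perfect fit* if $F(h)=0$.

Lei et al. [2] ask why federated optimization fails to fit perfectly. They observe that thirteen algorithms all deteriorate as label skew grows, and they bound the global objective from below by the dispersion of the clients' optima. This leaves a central case open. An objective that weights all samples equally does not depend on how the samples are split, so its minimum cannot explain why one split is harder than another. Moreover, an analysis of existing update rules cannot tell whether a better rule would close the gap.

We therefore ask: **when a perfect fit exists, how quickly can any federated method find one?** Our main contribution is to show that the answer depends polynomially on which model the server may output, even when the smaller model is already expressive enough.

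### 1.1 Theoretical conclusions

- **Lower Bound from Label Skew (Theorem 3.1):** With two clients and $b\ge d$ bits per message, finding a linear classifier with training error at most $1/5$ takes $\Omega(d/\sqrt b)$ rounds. Local computation and the content of messages are unrestricted.
- **Spectral Cuts (Theorem 4.1):** In polylogarithmically many rounds, one client's second-moment matrix can be made a good preconditioner for both clients. The points discarded for this purpose can be recognized from their features.
- **Perfect Fitting by a Wider Model (Theorems 4.2 and 4.3):** Every split of separable data among $N$ clients can be fitted perfectly in $\tilde O(Nd^{1/3})$ rounds of $\tilde O(d)$-bit messages. For two clients, earlier protocols with polylogarithmic dependence on the sample size and inverse margin use $\tilde O(d^2)$ bits [3, 4].
- **Separation (Corollary 4.4):** Fitting perfectly with a wider model takes polynomially fewer rounds than fitting approximately with a linear one.

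We do not show that either exponent, $1/2$ or $1/3$, is optimal. The results are asymptotic, and constants and logarithms are not optimized. Appendix A discusses earlier work and the origin of our tools.

### 1.2 Research Setting for Arbitrary Federated Protocols

> **Algorithm 1: A general federated protocol**
>
> **Input:** number of rounds $R\ge1$, message length $b$, shared randomness.
>
> 1. For $t=1,\dots,R$:
>    - The server sends a message to each client.
>    - Each client uploads $b$ bits, computed from its data and everything it has received.
> 2. The server outputs a classifier $h$.

At finite word length, this includes the local adaptive, drift correction and server adaptive families considered in [2]. We distinguish protocols by their output.

#### 1.2.1 Linear-output protocols

The server outputs $h(z)=v\cdot z+v_0$. Training a linear head on frozen features is an example. Our lower bound allows server messages of unlimited length.

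#### 1.2.2 Wide-output protocols

The server outputs a function of several linear forms $v_1\cdot z,\dots,v_k\cdot z$. We call $k$ the *width*. In our upper bound, the server only relays the clients' messages.

## 2 Basic Assumption of Intersecting Client-Side Optima

Each client has a convex cone of linear classifiers that fit its own data. We assume that these cones have a common point, so that the minimum of (1) is zero.

**Assumption 2.1 (A Perfect Fit Exists).** All points satisfy $\|z\|\le1$, and there is a unit vector $w$ with $y\,w\cdot z\ge\gamma>0$ for every sample of every client.

We assume no similarity between clients. The numbers $n,d,\gamma$ are known. We write $\ell=\ln(3nd/\gamma)$, and $\tilde O,\tilde\Omega$ hide powers of $\ell$.

## 3 Lower Bound from Label Skew

**Theorem 3.1 (Lower Bound for Linear Output).** There are constants $c,C>0$ such that, for all even $d\ge C$ and even $n\ge Cd$, some distribution over data sets of $n$ points satisfies Assumption 2.1 with $\gamma=d^{-3}$ and has the following properties.

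(a) If the data are split uniformly at random into two halves, one round with $b=O(d\log d)$ gives a linear perfect fit with probability at least $0.99$.

(b) If client 1 holds the positives and client 2 the negatives, every linear-output protocol with $b\ge d$ and $R\le c\,d/\sqrt b$ has $F(h)>1/5$ with probability at least $0.9$.

The instance adapts the two-subspace problem of Dagan, Kur and Shamir [5]. Draw $w$ from the uniform probability measure $\sigma$ on the unit sphere. Given $w$, draw $U$ and $V$ independently and uniformly among the $d/2$-dimensional subspaces containing $w$. Fix a unit vector $e$ and put $\varepsilon=d^{-2}$. Independently draw $n/2$ points of each class:

$$
z=\varepsilon e+\zeta\quad(y=+1),\qquad z=-\varepsilon e+\zeta'\quad(y=-1).
$$

Here $\zeta$ and $\zeta'$ are uniform on the spheres of radius $1/2$ in $U^\perp$ and $V^\perp$, respectively.

One of $\pm w$ has margin $\varepsilon|w\cdot e|$. The distribution in the theorem is this law conditioned on $|w\cdot e|\ge1/d$, an event of probability $1-o(1)$. Both lemmas below concern the unconditioned law.

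**Lemma 3.2.** With probability at least $0.98$, every $h(z)=v\cdot z+v_0$ with $\|v\|=1$ and $F(h)\le1/5$ satisfies $|v\cdot w|\ge1/2$.

The proof is in Appendix B.1. It remains to show that $w$ is hard to locate. We use the Busemann–Straus–Grinberg inequality [6, 7], in its form for bounded Borel sets [8]. For such a set $K\subset\mathbb R^d$ and a uniformly random $j$-dimensional subspace $U$, with $1\le j<d$,

$$
\mathbb E\left[\left(\frac{\operatorname{vol}_j(K\cap U)}{\omega_j}\right)^{d}\right]\le\left(\frac{\operatorname{vol}_d(K)}{\omega_d}\right)^{j}, \tag{2}
$$

where $\omega_j$ is the volume of the unit ball in $\mathbb R^j$.

**Lemma 3.3.** Let $\mathcal A$ be a Borel set of subspaces with $a=\Pr(U\in\mathcal A)>0$, and put $f(w)=\Pr(U\in\mathcal A\mid w)/a$. For every $r>0$,

$$
\int_{\{f>r\}}f\,d\sigma\le \frac{a^{-2/d}}{r}.
$$

*Proof.* Let $S=\{f>r\}$ and $I=\int_Sf\,d\sigma$. Marginally $U$ is uniform, and given $U$ the vector $w$ has the uniform law $\sigma_U$ on the unit sphere of $U$. Applying (2) to $K=\{sx:x\in S,\ 0\le s\le1\}$ gives $\mathbb E\,\sigma_U(S)^d\le\sigma(S)^{d/2}$. By Hölder's inequality and $\sigma(S)\le I/r$,

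$$
I=a^{-1}\,\mathbb E\big[\mathbf 1_{\mathcal A}(U)\,\sigma_U(S)\big]\le a^{-1/d}\sigma(S)^{1/2}\le a^{-1/d}(I/r)^{1/2}.
$$

Squaring proves the claim. ∎

*Proof of Theorem 3.1.* (a) With probability at least $0.99$, client 1 receives at least $d$ points of each class. Differences of equally labeled points then span $U^\perp+V^\perp=w^\perp$ almost surely. The client recovers $w$, chooses its sign, and uploads it with error below $\gamma$.

(b) Each client's data can be generated from its subspace and independent Gaussian vectors, by projecting and normalizing. Fix these vectors and the protocol's randomness. We obtain a deterministic protocol with inputs $U$ and $V$. Let both clients see the whole transcript, and order the $2R$ uploads alternately.

The inputs consistent with a transcript prefix $\tau$ form a product set $\mathcal A_\tau\times\mathcal A'_\tau$. Let $a_\tau,a'_\tau$ be the uniform measures of its two factors. Prefixes with $a_\tau a'_\tau=0$ occur with probability zero, and we ignore them. Let $f_\tau,f'_\tau$ be the corresponding functions from Lemma 3.3. Since $U$ and $V$ are independent given $w$,

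$$
\Pr(\tau\mid w)=a_\tau a'_\tau\,f_\tau(w)f'_\tau(w). \tag{3}
$$

The product sets of the prefixes of a given length partition all pairs of subspaces. Hence $\sum_\tau a_\tau a'_\tau=1$. There are at most $2^{2Rb}$ such prefixes, so concavity gives

$$
\sum_\tau(a_\tau a'_\tau)^{1-2/d}\le2^{4Rb/d}. \tag{4}
$$

Put $\Gamma=100R\cdot2^{4Rb/d}$. Initially $f=f'=1$, and each message changes only its sender's function. Call message $s$ *bad* if, after it, the sender's function exceeds $\Gamma^s$ at the true $w$.

Suppose that $s$ is the first bad message and that client 1 sends it. Then $f'_\tau(w)\le\Gamma^{s-1}$. By (3), Lemma 3.3 and (4), this event has probability at most

$$
\Gamma^{s-1}\sum_\tau a_\tau a'_\tau\int_{\{f_\tau>\Gamma^s\}}f_\tau\,d\sigma
\le\frac1\Gamma\sum_\tau a_\tau^{1-2/d}a'_\tau\le\frac1{100R}.
$$

The same holds for client 2. Thus a bad message occurs with probability at most $1/50$.

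If no message is bad, the final transcript satisfies $f_\tau(w)f'_\tau(w)\le\Gamma^{4R}$. Constant classifiers have error at least $1/2$, so we may assume that the output has a unit normal $v_\tau$. The spherical cap bound $\sigma\{|v_\tau\cdot w|\ge1/2\}\le2e^{-d/8}$ and (3) give

$$
\Pr\big(|v_\tau\cdot w|\ge1/2\big)\le\frac1{50}+2\,\Gamma^{4R}e^{-d/8}.
$$

For $b\ge d$ and $R\le cd/\sqrt b$, with $c$ small and $d$ large,

$$
\ln\Gamma^{4R}\le4R\ln(100R)+12R^2b/d\le d/16.
$$

Lemma 3.2 now gives $\Pr(F(h)\le1/5)\le0.05$. Conditioning on $|w\cdot e|\ge1/d$ leaves this probability below $0.1$. ∎

### 3.1 Results Analysis

The two splits in Theorem 3.1 have the same samples, client sizes and global objective. The split alone causes the failure. More local steps, control variates and momentum cannot prevent it, because the proof allows arbitrary computation.

The split in (b) is the extreme case of the Dirichlet label skew used in [2]. If each class is assigned to two clients with $\mathrm{Dirichlet}(\alpha,\alpha)$ probabilities, complete separation by label has probability tending to $1/2$ as $\alpha\log n\to0$.

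The instance also suggests a remedy. A typical $v\in U$ makes $v\cdot z$ constant on the positives and spread out on the negatives. A linear classifier cannot fully exploit this difference, but a test of $|v\cdot z|$ can. The next section turns this observation into a protocol for all separable data.

## 4 Perfect Fitting Theorems for Wider Models

We proceed in three steps. Theorem 4.1 obtains a preconditioner, Theorem 4.2 uses it to construct a weak classifier, and Theorem 4.3 boosts this to a perfect fit. Complete proofs are in Appendix B.

Until Section 4.3, client 1 holds positives $P$ and client 2 holds negatives $Q$. Let $\pi$ be a probability distribution on $P\cup Q$, with each client knowing its own weights. The *edge* of $h:\mathbb R^d\to[-1,1]$ is $\mathbb E_\pi[yh(z)]$.

The sets $P,Q$ will shrink. The weights are never renormalized, and $\mathbb E_\pi$ always refers to the original points. Put

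$$
\lambda=(\gamma/16)^2,\qquad \Sigma(A)=\lambda I+\sum_{z\in A}\pi(z)zz^\top,\qquad\|u\|_A^2=u^\top\Sigma(A)u.
$$

Then $\lambda I\preceq\Sigma(A)\preceq2I$. Vectors are sent in fixed point with $C_0\ell^2$ bits per coordinate, for a sufficiently large constant $C_0$.

### 4.1 Theorem of Spectral Cuts

A *cut along $v$* is the following exchange. Client 1 scales $v$ by a power of two so that $1/4\le\|v\|_P^2\le1$, and sends it. Client 2 finds the least $\theta\in\{1,2,4,\dots\}$ such that

$$
\pi\{z\in Q:(v\cdot z)^2>\theta\}\ge4/\theta.
$$

It announces $\theta$ and deletes these points from $Q$. If $v=0$ or no such $\theta$ exists, nothing happens. Client 1 deletes nothing. For an announced cut, Markov's inequality gives

$$
\pi\{z\in P:(v\cdot z)^2>\theta\}\le1/\theta\le\tfrac14\,(\text{mass deleted from }Q). \tag{5}
$$

**Theorem 4.1 (Spectral Cuts).** There is a number $\kappa=O(\ell)$ with the following property. For any current sets $P,Q$ and any constant $C_1$, the clients can make $O(\ell^3)$ cuts in $O(\ell^4)$ rounds so that afterwards, except with probability $e^{-C_1\ell}$,

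$$
\Sigma(P)\preceq\Sigma(P\cup Q)\preceq\kappa\,\Sigma(P). \tag{6}
$$

#### 4.1.1 The Role of Heterogeneity

Preconditioned distributed methods usually assume a similarity condition like (6). Here the protocol enforces it. If this deletes little mass, least squares becomes cheap on almost all the data. If it deletes much mass, (5) shows that the cuts themselves predict the label.

### 4.2 Theorem of Peeling

Put $\beta=2000\,d\ln(2/\lambda)$. To *trim* a set $A$, its owner repeatedly deletes a point with $z^\top\Sigma(A)^{-1}z>\beta$, updating $\Sigma(A)$ each time, until there is none. This needs no communication.

> **Algorithm 2: Trim, cut, solve and peel**
>
> **Input:** $P,Q,\pi$, with $T=\lceil C_2d^{1/3}\ell\rceil$ and $\delta=\gamma/(1000T)$.
>
> For $t=1,\dots,T$:
>
> 1. Client 1 trims $P$.
> 2. The clients make the cuts of Theorem 4.1.
> 3. Client 2 trims $Q$. Let $A_t=P\cup Q$.
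> 4. The clients compute a common $u_t$ with $\|u_t-u_t^*\|_{A_t}\le\delta$, where $u_t^*$ minimizes $L_t(u)=\lambda\|u\|^2+\sum_{z\in A_t}\pi(z)(y-u\cdot z)^2$.
> 5. Both clients delete, or *peel*, their points with $|u_t\cdot z|>1/2$.

The transcript determines two classifiers on $\mathbb R^d$.

- Evaluate all announced tests $(v\cdot z)^2>\theta$ and $|u_t\cdot z|>1/2$ in chronological order. Set $h_{\rm cut}(z)=-1$ if the first test that holds belongs to a cut, and $h_{\rm cut}(z)=0$ otherwise.
- Let $s$ be the first $t$ with $|u_t\cdot z|>1/2$, or $s=T$ if there is none. Set $h_{\rm fit}(z)=\operatorname{clip}(u_s\cdot z/2)$, where clip is the projection onto $[-1,1]$.

**Theorem 4.2 (Peeling).** Under Assumption 2.1, with $C_2$ sufficiently large, Algorithm 2 takes $O(d^{1/3}\ell^5)$ rounds. Except with probability $Te^{-C_1\ell}$, one of $h_{\rm cut}$ and $h_{\rm fit}$ has edge at least $1/500$.

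#### 4.2.1 Trajectory Analysis

The squared lengths of the steps $u_t-u_{t-1}$ have bounded sum, because each is paid for by a decrease in squared loss. A typical step therefore has length $O(T^{-1/2})$. After trimming, it changes each prediction by $\tilde O(\sqrt{d/T})$.

On separable data, the normal equations then force the peeled points to carry a $\tilde\Omega(\sqrt{T/d})$ fraction of the remaining total margin. While half the mass remains, that total is at least $\gamma/2$. Hence $T\sqrt{T/d}=\tilde O(1)$, which gives the exponent $1/3$.

### 4.3 Theorem of Perfect Fitting

**Theorem 4.3 (Perfect Fitting).** There is a wide-output protocol with $b=O(d\ell^2)$ and $R=O(Nd^{1/3}\ell^6)$ that outputs a perfect fit with probability at least $0.99$, for every data set satisfying Assumption 2.1 and every split among $N$ clients. Its output has width $O(N^2d^{1/3}\ell^5)$.

Theorems 3.1 and 4.3 immediately give the separation.

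**Corollary 4.4 (Width Saves Rounds).** Take $N=2$, $\gamma=d^{-3}$, even $n$ with $Cd\le n\le d^{O(1)}$, and the message length $b=\Theta(d\log^2d)$ of Theorem 4.3. In the worst case, linear-output protocols need $\Omega(\sqrt d/\log d)$ rounds to reach training error $1/5$ with probability $1/2$. A wide-output protocol reaches training error zero with probability $0.99$ in $O(d^{1/3}\log^6d)$ rounds.

#### 4.3.1 The Role of Width

The gain does not come from memorizing samples. The output has a description of $\tilde O(N^2d^{4/3})$ bits, which depends only polylogarithmically on $n$. If the pooled samples are i.i.d., a union bound over descriptions gives test error $\tilde O(N^2d^{4/3}/n)$ with probability at least $0.98$, whatever the split.

#### 4.3.2 The Role of the Number of Clients

The round bound grows linearly in $N$, so it is most useful for a few large clients. Removing this factor is open. For two clients, it is also open whether wide outputs permit polylogarithmically many rounds, and whether linear outputs require $\tilde\Omega(d)$.

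## Appendix A Related Work: Theoretical Perspectives on Heterogeneity and Communication

Lei et al. [2] analyze single rounds through the positions of client optima. Wang [9] determines the worst-case fixed-point bias of a class of local updates. Jian and Liu [10] show that width reduces the effect of heterogeneity on FedAvg in the kernel regime. These results concern specified algorithms, whereas Corollary 4.4 compares the best protocols for two output classes.

### A.1 Communication Lower Bounds

Arjevani and Shamir [11] prove multi-round bounds under a span restriction, and an unrestricted bound for one round. Braverman et al. [12] show that linear regression needs $\Omega(d)$ gradient queries. Dagan, Kur and Shamir [5] prove quadratic one-pass memory bounds for linear separation. Theorem 3.1 treats their type of instance with many rounds and arbitrary messages.

Klartag and Regev [13] earlier used random sections of the sphere in communication complexity. Stopping when a likelihood ratio grows too large, and transferring probability bounds between dependent and independent inputs, are ideas from time–space lower bounds [14, 15]. Our step is to combine them with the sharp inequality (2), which limits the growth of the likelihood ratio per message.

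### A.2 Distributed Learning of Linear Classifiers

Balcan et al. [3] and Daumé et al. [4] learn halfspaces by exchanging $\tilde O(d)$ examples, or $\tilde O(d^2)$ bits. Margin-based alternatives depend polynomially on $1/\gamma$. Braverman et al. [16] obtain $O(d\log d\log m)$ bits on a publicly known domain of $m$ points, which is again about $d^2$ on the Boolean cube. A communication gap between proper and improper learning was known for parities [3].

Our protocol uses several established tools:

- Preconditioning with one client's data follows DANE [17].
- Trimming follows Dunagan and Vempala [18].
- Filtering with matrix powers comes from fast robust estimation [19]. Filtering one distribution to dominate its moments by another's appears in learning under covariate shift [20].
- The cube-root balance is analogous to width reduction for electrical flows [21].
- The last step is boosting [22].

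The new ingredients are the use of the points discarded during preconditioning as a classifier, and the peeling analysis that completes this into a weak learner.

## Appendix B Proofs

### B.1 Lemma of Locating the Separator

*Proof of Lemma 3.2.* Affine classifiers have VC dimension $d+1$. For $C$ large, with probability at least $0.99$, their empirical and population errors differ by at most $0.02$ on each class. A classifier with $F(h)\le1/5$ then has population error at most $0.44$ on each class.

Put $t_\pm=\varepsilon v\cdot e\pm v_0$. The two class errors are $\Pr(v\cdot\zeta\le-t_+)$ and $\Pr(v\cdot\zeta'\ge t_-)$. By symmetry of $\zeta$ and $\zeta'$, both $t_+$ and $t_-$ are positive. Their sum is at most $2\varepsilon$, so

$$
\Pr(|v\cdot\zeta|<2\varepsilon)\ge0.12,\qquad \Pr(|v\cdot\zeta'|<2\varepsilon)\ge0.12.
$$

A coordinate of a uniform unit vector in $\mathbb R^m$, $m\ge3$, lies in $[-t,t]$ with probability at most $t\sqrt m$. Hence the projections of $v$ onto $U^\perp$ and $V^\perp$ each have norm at most $34\varepsilon\sqrt d$.

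Identify $w^\perp$ with $\mathbb R^{d-1}$. Realize $U^\perp,V^\perp$ as the row spaces of independent standard Gaussian matrices $G_1,G_2$ of size $(d/2)\times(d-1)$. With probability $1-o(1)$, both have norm at most $3\sqrt d$.

A square standard Gaussian matrix of order $m$ has least singular value at most $t/\sqrt m$ with probability $O(t)$ [23]. Apply this to $d-1$ rows of the stacked matrix. With probability $1-o(1)$, the component $v'$ of $v$ in $w^\perp$ therefore satisfies

$$
d^{-3/4}\|v'\|\le\|G_1v'\|+\|G_2v'\|\le3\sqrt d\cdot68\varepsilon\sqrt d=204/d.
$$

These events do not depend on $v$. For large $d$ we get $\|v'\|\le1/2$, and hence $|v\cdot w|\ge1/2$. ∎

### B.2 Theorem of Spectral Cuts

*Proof of Theorem 4.1.* Write $\Sigma=\Sigma(P)$ and $B=\sum_{z\in Q}\pi(z)zz^\top$. A prime denotes the value after a cut.

**Effect of one cut.** For the scaled vector $v$, every score $(v\cdot z)^2$ is at most $1/\lambda$. After the cut, the mass of $Q'$ with score above $t$ is less than $4/t$ for each $t\in\{1,2,4,\dots\}$. This follows from minimality when $t<\theta$ or no $\theta$ exists, and the mass is zero when $t\ge\theta$.

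Summing over the intervals $(t,2t]$ gives $v^\top B'v\le K$, where $K=1+8\lceil\log_2(1/\lambda)\rceil$. In scale-free form,

$$
v^\top B'v\le4K\,v^\top\Sigma v. \tag{7}
$$

**Choice of direction.** Put

$$
k=\lceil\ell\rceil,\qquad M=\Sigma^{-1/2}B\Sigma^{-1/2},\qquad\Phi=\operatorname{tr}M^{2k+1},\qquad\kappa=1+3072K.
$$

It suffices to reach $\|M\|\le3072K$. Client 1 draws a uniform $g\in\{\pm1\}^d$. In $O(k)$ rounds, the clients compute

$$
v=(\Sigma^{-1}B)^k\Sigma^{-1/2}g=\Sigma^{-1/2}M^kg
$$

and cut along the result.

This computation applies $O(\ell)$ linear maps of norm $e^{O(\ell)}$. Vector norms and the amplification of rounding errors are thus $e^{O(\ell^2)}$. Inequality (7) holds for the computed vector. For $C_0$ large, it therefore holds for the exact $v$ with additive error at most $1/8$. We use the exact $v$ below.

**Decrease of the potential.** Suppose $\|M\|>3072K$, so that $\Phi\ge1$. Let $L=2\ln(96n)$, and consider three events.

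1. $v^\top Bv=g^\top M^{2k+1}g\ge\Phi/2$. This quadratic form has mean $\Phi$ and second moment at most $3\Phi^2$. By the Paley–Zygmund inequality, the event has probability at least $1/12$.
2. $v^\top\Sigma v\le48\operatorname{tr}M^{2k}$. By Markov's inequality, this fails with probability at most $1/48$.
3. $(v\cdot z)^2\le L\|M^k\Sigma^{-1/2}z\|^2$ for all $z\in Q$. By Hoeffding's inequality and a union bound, this fails with probability at most $1/48$.

All three hold with probability at least $1/24$. Hölder's inequality gives

$$
\operatorname{tr}M^{2k}\le d^{1/(2k+1)}\Phi^{2k/(2k+1)}\le2\Phi/\|M\|.
$$

On the three events, (7) therefore yields $v^\top B'v\le\Phi/8+1/8\le\Phi/4$, and

$$
\Phi/4\le v^\top(B-B')v\le L\operatorname{tr}\big((M-M')M^{2k}\big). \tag{8}
$$

Let $e_i$ be an orthonormal eigenbasis of $M'$, with eigenvalues $\mu_i$. Since $0\preceq M'\preceq M$, Jensen's inequality gives $e_i^\top M^{2k}e_i\ge(e_i^\top Me_i)^{2k}\ge\mu_i^{2k}$. Together with (8),

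$$
\Phi'\le\operatorname{tr}(M'M^{2k})\le\Big(1-\frac1{4L}\Big)\Phi.
$$

**Repetition.** Deletions never increase $\Phi$ or $\|M\|$, and initially $\ln\Phi=O(\ell^2)$. Thus $O(\ell^3)$ successful cuts force $\|M\|\le3072K$. Until then, each cut with a fresh $g$ succeeds with conditional probability at least $1/24$. By a Chernoff bound, $O(\ell^3)$ cuts suffice except with probability $e^{-C_1\ell}$. ∎

### B.3 Theorem of Peeling

*Proof of Theorem 4.2.* Assume that all $T$ applications of Theorem 4.1 succeed. Let $m_{\rm trim},m_{\rm cut},m_{\rm peel}$ be the total masses deleted in the three ways.

**Step 1: Cost of least squares.** Trimming $Q$ preserves (6). Starting at zero, iterate

$$
u\leftarrow u+\kappa^{-1}\Sigma(P)^{-1}\Big(\sum_{z\in A_t}\pi(z)yz-\Sigma(A_t)u\Big).
$$

Each iteration takes one vector from each client. By (6), it contracts $\|u-u_t^*\|_{A_t}$ by a factor of at most $1-1/\kappa$. Also $\|u_t^*\|_{A_t}^2=L_t(0)-L_t(u_t^*)\le1$. Hence $O(\ell^2)$ iterations reach accuracy $\delta/2$. The accumulated rounding error is $O(\kappa/\lambda)$ times the error per message, and is below $\delta/2$. The total number of rounds is $O(T\ell^4)$.

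**Step 2: Trimming deletes little.** Trimming $z$ from $A$ multiplies $\det\Sigma(A)$ by

$$
1-\pi(z)z^\top\Sigma(A)^{-1}z\le e^{-\beta\pi(z)}.
$$

Other deletions cannot increase the determinant, which stays in $[\lambda^d,2^d]$. Summing over the entire run and both clients gives

$$
m_{\rm trim}\le2d\ln(2/\lambda)/\beta=1/1000. \tag{9}
$$

**Step 3: The steps are short.** Let $A_0$ contain all points, and put $u_0=0$. The sets $A_t$ are nested. For a training point, define $H(z)=u_s\cdot z$, where $s$ is the last index with $z\in A_s$. Put

$$
E_t=L_t(u_t)+\sum_{z\notin A_t}\pi(z)(y-H(z))^2.
$$

Then $E_0=1$ and $E_T\ge\mathbb E_\pi(y-H)^2$. Replacing $L_t(u_t)$ by $L_t(u_{t-1})$ in this expression gives exactly $E_{t-1}$. Since $L_t(u)=L_t(u_t^*)+\|u-u_t^*\|_{A_t}^2$,

$$
E_t\le E_{t-1}-\|u_t^*-u_{t-1}\|_{A_t}^2+\delta^2.
$$

Sum over $t$, and use $T\delta^2\le10^{-6}$ and $\|u_t-u_t^*\|_{A_t}\le\delta$. This gives

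$$
\mathbb E_\pi(y-H)^2\le1+10^{-6},\qquad\sum_{t=1}^T\|u_t-u_{t-1}\|_{A_t}^2\le4. \tag{10}
$$

Every $z\in A_t$ satisfies $|u_{t-1}\cdot z|\le1/2$. It also satisfies $z^\top\Sigma(A_t)^{-1}z\le\beta$, because its owner's set is trimmed and $\Sigma(A_t)$ dominates that set's matrix. By Cauchy–Schwarz and (10),

$$
|u_t\cdot z|\le W_t:=\tfrac12+\sqrt\beta\,\|u_t-u_{t-1}\|_{A_t},\qquad\sum_{t=1}^TW_t\le\frac T2+2\sqrt{\beta T}. \tag{11}
$$

**Step 4: At least half the mass is deleted.** Suppose instead that mass at least $1/2$ survives. With $w$ from Assumption 2.1, define the total margin

$$
\Lambda(A)=\sum_{z\in A}\pi(z)\,y\,w\cdot z.
$$

Let $O_t$ be the set peeled at iteration $t$, and put $S_t=A_t\setminus O_t$. Then $\Lambda(S_t)\ge\gamma/2$.

The normal equation is $\Sigma(A_t)u_t^*=\sum_{z\in A_t}\pi(z)yz$. Taking its inner product with $w$ gives

$$
\begin{aligned}
\sum_{z\in A_t}\pi(z)(1-y\,u_t\cdot z)\,y\,w\cdot z
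&=\lambda\,u_t\cdot w+w^\top\Sigma(A_t)(u_t^*-u_t)\\
&\le\sqrt\lambda\,(1+\delta)+\sqrt2\,\delta\le\gamma/8.
\end{aligned}
$$

The left side is at least $\Lambda(S_t)/2-W_t\Lambda(O_t)$, while $\gamma/8\le\Lambda(S_t)/4$. Therefore

$$
\Lambda(A_t)\ge\Big(1+\frac1{4W_t}\Big)\Lambda(S_t).
$$

We have $A_{t+1}\subseteq S_t$ and $\Lambda(A_1)\le1$. Taking logarithms, and using $\ln(1+x)\ge x/2$ on $[0,1]$, gives $\sum_t1/W_t\le8\ln(2/\gamma)$. By Cauchy–Schwarz and (11),

$$
T^2\le8\ln(2/\gamma)\big(T/2+2\sqrt{\beta T}\big).
$$

Thus $T=O(\ell+(\beta\ell^2)^{1/3})=O(d^{1/3}\ell)$, with a constant independent of $C_2$. This is a contradiction for $C_2$ large. Consequently,

$$
m_{\rm trim}+m_{\rm cut}+m_{\rm peel}\ge1/2. \tag{12}
$$

**Step 5: If $m_{\rm cut}\ge1/250$, use $h_{\rm cut}$.** A negative point deleted by a cut satisfied no earlier test, so $h_{\rm cut}=-1$ on it. A positive point with $h_{\rm cut}=-1$ was either trimmed, or was still in $P$ at the first cut whose test it satisfies. By (5) and (9),

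$$
\mathbb E_\pi[yh_{\rm cut}]\ge\tfrac34m_{\rm cut}-m_{\rm trim}\ge1/500.
$$

**Step 6: If $m_{\rm cut}<1/250$, use $h_{\rm fit}$.** Now $m_{\rm trim}+m_{\rm cut}\le0.005$, and (12) gives $m_{\rm peel}\ge0.495$. Peeled points have $|H|>1/2$, so $\mathbb E_\pi H^2\ge m_{\rm peel}/4$.

Let $\bar h=\operatorname{clip}(H/2)$. Pointwise,

$$
1-2y\bar h\le(y-\bar h)^2\le(y-H/2)^2=\tfrac12(y-H)^2+\tfrac12-\tfrac14H^2.
$$

By (10), $\mathbb E_\pi[y\bar h]\ge m_{\rm peel}/32-10^{-6}$. The functions $\bar h$ and $h_{\rm fit}$ agree on every point that was neither trimmed nor cut. Hence

$$
\mathbb E_\pi[yh_{\rm fit}]\ge0.495/32-10^{-6}-2(0.005)>1/500.\qquad∎
$$

### B.4 Theorem of Perfect Fitting

*Proof of Theorem 4.3.* First consider one client with positives and one with negatives. Put $\eta=1/2000$, give every point weight one, and repeat the following $J=\lfloor\eta^{-2}\ln n\rfloor+1$ times.

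1. Restore all points, let $\pi$ be the normalized weights, and run Algorithm 2.
2. Round the values of both resulting classifiers to the nearest multiple of $10^{-3}$. Let $h_s$ be the one with the larger edge.
3. Multiply each point's weight by $1-\eta\,y\,h_s(z)$.

The weights have a common denominator of $O(\log n)$ bits. The clients can therefore exchange total weights and edges exactly.

By Theorem 4.2, each $h_s$ has edge at least $2\eta$. The final total weight is thus at most $ne^{-2\eta^2J}$. Since $1-x\ge e^{-x-x^2}$ for $|x|\le1/2$, a point with $y\sum_sh_s(z)\le0$ would have weight at least $e^{-\eta^2J}$. This is impossible because $\eta^2J>\ln n$. Hence $\sum_sh_s$ is a perfect fit. It is found in $O(d^{1/3}\ell^6)$ rounds and has width $O(JT\ell^3)=O(d^{1/3}\ell^5)$.

For a general split, let $i$ range over the clients holding positives and $j$ over those holding negatives. Run this protocol on the positives of $i$ and the negatives of $j$, obtaining $H_{ij}$. When $i=j$, one client plays both roles. The server outputs

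$$
h(z)=\max_i\min_jH_{ij}(z).
$$

A positive point of client $i$ has $H_{ij}(z)>0$ for every $j$. A negative point of client $j$ has $H_{ij}(z)<0$ for every $i$. Thus $F(h)=0$. If only one label occurs, a constant classifier suffices.

Each client takes part in at most $2N$ of the at most $N^2$ runs. Interleaving them gives the stated round and width bounds. At most $n^2JT=e^{O(\ell)}$ applications of Theorem 4.1 occur, so for $C_1$ large all succeed with probability at least $0.99$. ∎
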